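# Completeness of logic programs under random and don't-care pruning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent showed that a finite pruned SLD-tree is complete if the clauses kept at each node cover the specification. We generalize this theorem, for finite definite programs, in two respects. The kept clauses may be drawn at random, independently at distinct nodes. The specification may ask for *some* answer out of a set, as the axiom $\forall t\exists u.\,p(t,u)$ does.

Coverage becomes an inequality, linear in the probabilities of keeping single clauses. Suppose that it holds, that the tree is almost surely finite, and that at most $n$ alternatives split off any branch. Then a request which the specification values at $c$ is met with probability at least $c/(n+1)$, and this bound is attained. The result holds for all our specifications under the Prolog selection rule. For sublinear specifications, which include Herbrand interpretations, it holds under every selection rule.

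We also prove converses, for finite trees pruned by means of a fixed finite set of distributions. Under the Prolog selection rule, the method determines the worst-case probability up to the factor $n+1$ for every program. It does the same over all selection rules, for ground queries, when the head of each clause determines its true body instance.

## 1. Introduction

This paper is about proving that a pruned computation of a logic program still delivers the answers expected of it. Its starting point is a theorem of Drabent [2016, Th. 5.6 and 6.5].

Let a specification $S$ be a set of ground atoms. An atom is *covered* by a clause if it is the head of a ground instance of the clause whose body atoms lie in $S$. Suppose that, at each node of a finite pruned SLD-tree, the kept clauses cover all the specified instances of the selected atom. The theorem says that the tree then produces every answer required by $S$.

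The theorem has two limitations. First, the specification has to name the answers. It cannot say that any one of several will do, which is all that survives a don't-care choice of clauses. Drabent [2016, Sect. 9] points out that interpretations cannot express $\forall t\exists u.\,p(t,u)$, suggests logical theories as specifications, and leaves the matter as future work. Second, a covering clause has to be kept with certainty. So the theorem is silent about searches that drop useful clauses at random.

We give one theorem which deals with both situations. Its simplest new case is as follows. Give each ground atom a weight $v(H)\in[0,1]$, and let $\mu(C)$ be the probability that clause $C$ is kept. In place of coverage, require

$$v(H)\;\le\;\sum_{C}\mu(C)\,v_C(H),\tag{1}$$

where

$$v_C(H)=\sup\{\,v(B_1)\cdots v(B_m)\mid (H\gets B_1,\dots,B_m)\in ground(C)\,\}.$$

Assume that the pruned tree is almost surely finite and that at most $n$ alternatives split off any branch. Then, under any selection rule, a ground instance $H_1,\dots,H_k$ of the root is obtained with probability at least

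$$v(H_1)\cdots v(H_k)/(n+1).$$

If all weights and probabilities are 0 or 1, a positive probability means certainty, and we are back at Drabent's theorem.

The sum in (1) is a union bound, so it overestimates the chance that some clause succeeds. The point of the theorem is that these errors accumulate only linearly, however the atoms are interleaved and however the clauses at a node are correlated.

The general statement is Th. 3.4. It yields a completeness theorem for logical theories under the Prolog selection rule (Cor. 4.2). We show that its bound is exact, and that its conditions on termination and on atom selection cannot be dropped. We also show in which sense the method is complete.

*Preliminaries.* We use the terminology of [Apt 1997]. Programs are finite and definite. A clause may be repeated, and its copies then count as distinct clauses. The Herbrand universe is nonempty, $\mathcal{HB}$ is the Herbrand base, and $\mathcal M_P$ is the least Herbrand model of $P$. A ground query is treated as a tuple of atoms.

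The atom selected at a node of an SLD-tree may depend on the whole branch leading to it. An LD-tree uses the Prolog selection rule, which selects the leftmost atom. An *answer* of a tree is its root instantiated by a computed answer substitution. A tree is *complete* w.r.t. $S\subseteq\mathcal{HB}$ if each ground instance of the root that is true in $S$ is an instance of an answer. We put $\sup\emptyset=0$, and write $\mathbf 1_E$ for the indicator of $E$.

*Organization of the paper.* Section 2 defines the specifications and Section 3 states the main theorem. Section 4 applies it, and Section 5 examines its premises. Sections 6–8 contain related work, remarks and conclusions. Completeness of the method is treated in Appendix A. The main theorem is proved in Appendix B.

## 2. Quantitative specifications

We first define a specification of a predicate, then extend it to queries, and finally single out the specifications that tolerate any selection rule.

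A possibly non-ground answer can be identified with the set of its ground instances. To its caller, an answer is worth some number between 0 and 1, and a more general answer is worth at least as much. Our specifications say how much worth a procedure promises, for each way of assigning worth to answers.

**Definition 2.1.** A **payoff** is a monotone function $\varphi\colon2^{\mathcal{HB}}\to[0,1]$ with $\varphi(\emptyset)=0$. Payoffs are ordered pointwise. A **q-specification** $\mathcal S$ assigns to each predicate symbol $p$ a monotone map $\mathcal S_p$ from payoffs to $[0,1]$, with $\mathcal S_p(0)=0$.

**Example 2.2.** Three forms will be used. Different predicates may be given different forms.

(a) *Weights.* For $v\colon\mathcal{HB}\to[0,1]$, let
$$\mathcal S_p(\varphi)=\sup_H\ v(H)\,\varphi(\{H\}),$$
where $H$ ranges over the ground $p$-atoms. An interpretation $S$ is the case $v=\mathbf 1_S$.

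(b) *Distributions.* For a set $\mathcal V_p$ of finitely supported probability distributions on ground $p$-atoms, let
$$\mathcal S_p(\varphi)=\sup_{\nu\in\mathcal V_p}\ \sum_H\nu(H)\,\varphi(\{H\}).$$
This describes a procedure returning a random answer.

(c) *Requirements.* For a family $\mathcal R_p$ of nonempty sets of ground $p$-atoms, let
$$\mathcal S_p(\varphi)=\sup_{R\in\mathcal R_p}\ \inf_{H\in R}\ \varphi(\{H\}).$$
This promises one member of each $R$, without saying which. The axiom $\forall t\exists u.\,p(t,u)$ corresponds to the sets $ground(p(t,U))$, for ground $t$.

A *$k$-ary payoff* is a function $\psi(\alpha_1,\dots,\alpha_k)$ which is a payoff in each argument. For $k=0$ it is a number in $[0,1]$. For a query $Q$ of $k$ atoms we define $\mathcal S_Q(\psi)$ by nesting. Put $\mathcal S_\Box(c)=c$ for the empty query $\Box$, and

$$\mathcal S_{A,Q'}(\psi)=\mathcal S_p\bigl(\alpha\mapsto\mathcal S_{Q'}(\psi(\alpha,\cdot))\bigr)\qquad\text{for a $p$-atom }A.$$

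By induction, $\mathcal S_Q$ is monotone and maps 0 to 0. Hence the argument of $\mathcal S_p$ above is a payoff. Note that $\mathcal S_Q$ depends only on the sequence of predicate symbols of $Q$.

**Definition 2.3.** A **request** for a query $Q$ of $k$ atoms is a set $W\subseteq ground(Q)$. A tree with root $Q$ **meets** $W$ if some member of $W$ is an instance of one of its answers. Let $\psi_W(\alpha_1,\dots,\alpha_k)$ be 1 if $W\cap(\alpha_1\times\dots\times\alpha_k)\ne\emptyset$, and 0 otherwise. The **value** of the request is
$$val(Q,W)=\mathcal S_Q(\psi_W).$$

For weights, the value is the supremum of $v(H_1)\cdots v(H_k)$ over $(H_1,\dots,H_k)\in W$.

**Definition 2.4.** $\mathcal S_p$ is **sublinear** if $\varphi\le\sum_i c_i\varphi_i$ implies $\mathcal S_p(\varphi)\le\sum_i c_i\,\mathcal S_p(\varphi_i)$, for all payoffs $\varphi,\varphi_1,\dots,\varphi_r$ and all $c_1,\dots,c_r\ge0$.

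Forms (a) and (b) are sublinear, being suprema of monotone linear maps. Form (c) in general is not.

## 3. Proving completeness

This section describes random pruning, generalizes coverage, and states the main result.

### 3.1 Randomly pruned trees

A *pruning distribution* for $P$ is a probability distribution $\mu$ on the subsets of $P$. By $\mu(C)$ we denote the probability that the drawn subset contains the clause $C$. A program $\Pi\subseteq P$ is identified with the distribution that always yields $\Pi$.

Let $T_0$ be an SLD-tree for $P$ and $Q$. The query at a node $x$ is written $Q_x$. The child of $x$ obtained with clause $C$, if it exists, is written $x_C$.

**Definition 3.1.** A **random pruning** of $T_0$ assigns a pruning distribution $\mu_x$ to each nonempty node $x$. Sets $\Pi_x$ are drawn from the $\mu_x$, independently for distinct nodes. The **pruned tree** $T$ is the least subtree that contains the root and, with each nonempty node $x$, its children $x_C$ for $C\in\Pi_x$.

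Within one node, the clauses may be correlated arbitrarily. The pruned SLD-trees of [Drabent 2016] are the case in which each $\mu_x$ is a program.

### 3.2 Coverage

For a clause $C$ with a body $\vec B$ of $m$ atoms, and for $\beta_1,\dots,\beta_m\subseteq\mathcal{HB}$, let

$$C[\vec\beta]=\{\,H\mid (H\gets H_1,\dots,H_m)\in ground(C)\text{ for some }H_1\in\beta_1,\dots,H_m\in\beta_m\,\}.$$

If the body atoms behave as specified, the clause provides the worth

$$\mathcal S^C(\varphi)=\mathcal S_{\vec B}\bigl(\vec\beta\mapsto\varphi(C[\vec\beta])\bigr).$$

A payoff $\varphi$ is *confined to* an atom $A$ if $\varphi(\alpha)=\varphi(\alpha\cap ground(A))$ for all $\alpha$.

**Definition 3.2.** A pruning distribution $\mu$ **covers** $\mathcal S$ at a $p$-atom $A$, with **margin** $\varepsilon\ge0$, if

$$(1+\varepsilon)\,\mathcal S_p(\varphi)\le\sum_{C\in P}\mu(C)\,\mathcal S^C(\varphi)$$

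for each payoff $\varphi$ confined to $A$. When no margin is mentioned, $\varepsilon=0$.

For weights and requirements, coverage can be checked without referring to payoffs.

**Proposition 3.3.** *Let $A$ be a $p$-atom.*

(a) *Let $\mathcal S$ be given by weights $v$. If $(1+\varepsilon)v(H)\le\sum_C\mu(C)v_C(H)$ for all $H\in ground(A)$, then $\mu$ covers $\mathcal S$ at $A$ with margin $\varepsilon$.*

(b) *Let $\mathcal S$ be given by requirements. Assume that for each $R\in\mathcal R_p$ with $R\subseteq ground(A)$ there is a clause $C\in\Pi$, with body predicates $p_1,\dots,p_m$, such that*

$$\exists R_1\!\in\!\mathcal R_{p_1}\,\forall B_1\!\in\! R_1\ \cdots\ \exists R_m\!\in\!\mathcal R_{p_m}\,\forall B_m\!\in\! R_m\ \exists H\!\in\! R:\ (H\gets B_1,\dots,B_m)\in ground(C).\tag{2}$$

*Then $\Pi$ covers $\mathcal S$ at $A$.*

*Proof.* Let $\varphi$ be confined to $A$, so that $\varphi(\{H\})=0$ for $H\notin ground(A)$. For each ground instance $H\gets B_1,\dots,B_m$ of $C$, monotonicity gives
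$$\varphi(C[\{B_1\},\dots,\{B_m\}])\ge\varphi(\{H\}).$$

In case (a) this yields $\mathcal S^C(\varphi)\ge v_C(H)\varphi(\{H\})$. Multiply by $\mu(C)$, sum over $C$, apply the premise, and take the supremum over $H\in ground(A)$.

In case (b), a set $R\not\subseteq ground(A)$ contributes 0 to $\mathcal S_p(\varphi)$. For any other $R$ take $C$ as in (2). Using the witnesses $R_1,\dots,R_m$ in the $m$ suprema of $\mathcal S^C(\varphi)$ gives $\mathcal S^C(\varphi)\ge\inf_{H\in R}\varphi(\{H\})$. Hence $\mathcal S_p(\varphi)\le\sum_{C\in\Pi}\mathcal S^C(\varphi)$. ∎

### 3.3 The main theorem

Fix a q-specification $\mathcal S$, a random pruning of $T_0$, and a request $W$ for the root $Q$. Only a part of the tree matters for $W$. Let $\theta_x$ be the composition of the mgu's from the root to $x$, and put

$$W_x=\{\,Q_x\sigma\mid Q_x\sigma\text{ is ground and }Q\theta_x\sigma\in W\,\},\qquad val(x)=val(Q_x,W_x).$$

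The root has value $val(Q,W)$. An empty node has value 1 if its answer has an instance in $W$, and value 0 otherwise.

A node of $T_0$ is **live** if it belongs to $T$ with positive probability, and it and all its ancestors have positive values. Let $T^+$ consist of the live nodes of $T$. For a nonempty live node $x$, let $k(x)$ be the number of its live children $x_C$ with $C\in\Pi_x$. The **number of alternatives** is the random variable

$$N=\sup_{z\in T^+}\ \sum_{x\text{ a proper ancestor of }z}\bigl(k(x)-1\bigr).$$

So $N$ counts the live siblings along a branch. To bound it one need not know which nodes are live, as counting all the siblings in $T$ can only give more.

**Theorem 3.4 (Quantitative completeness).** *Let $F$ be the event that $T$ meets $W$. Assume that*

1. *at each nonempty live node $x$, $\mu_x$ covers $\mathcal S$ at the selected atom;*
2. *at each nonempty live node, $\mathcal S_q$ is sublinear for each predicate $q$ occurring to the left of the selected atom;*
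3. *$T^+$ is almost surely finite.*

*Then the following hold.*

(a) *If $\mathbb E[N]<\infty$, then*
$$\mathbb E\bigl[(1+N)\,\mathbf 1_F\bigr]\ \ge\ val(Q,W).$$
*In particular, if $N\le n$ almost surely, then $\Pr[F]\ge val(Q,W)/(n+1)$.*

(b) *Let $d\ge2$ and $\varepsilon>0$. Assume that $k(x)\le d$ almost surely at each nonempty live node, and that coverage holds with margin $\varepsilon$ wherever $\Pr[k(x)\ge2]>0$. Then*
$$\Pr[F]\ \ge\ \min\Bigl(1,\frac{\varepsilon}{d-1}\Bigr)\,val(Q,W).$$

The proof is in Appendix B. Condition 2 holds for every q-specification under the Prolog selection rule, and for weights and distributions under every selection rule. The bound in (b) does not depend on the size of the tree.

## 4. Applications

We begin with deterministic pruning, where the theorem gives certainty, and then turn to random pruning.

### 4.1 Deterministic pruning

Suppose that each $\mu_x$ is a program and that $T^+$ is finite. Then $N$ is a constant and $\Pr[F]\in\{0,1\}$. So, under conditions 1 and 2, a request of positive value is met.

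This gives Th. 6.5 of [Drabent 2016] for finite programs, since its premises on coverage and compatibility imply the first premise below. Taking $\Pi_x=P$ gives Th. 5.6 of that paper.

**Corollary 4.1 (Drabent).** *Let $S\subseteq\mathcal{HB}$ and let $T$ be a pruned SLD-tree for $P$. Assume that, at each nonempty node, every instance of the selected atom that lies in $S$ is covered by a kept clause. Assume also that $T$ is finite, or $P$ is recurrent, or $P$ is acceptable and $T$ uses the Prolog selection rule. Then $T$ is complete w.r.t. $S$.*

*Proof.* Take $v=\mathbf 1_S$ and $W=\{Q\theta\}$, where $Q\theta$ is ground and true in $S$. The value is 1. Condition 1 holds by Prop. 3.3(a), and condition 2 holds for all weights.

It remains to show that $T^+$ is finite in the last two cases. Otherwise it has an infinite branch, and $W_x\neq\emptyset$ along it. By Lemma B.1, each finite prefix of the branch is matched by a ground derivation from $Q\theta$ with the same selected positions and clauses. Lifting these derivations gives an infinite SLD-derivation of $Q\theta$, which in the last case is an LD-derivation. But ground queries have only finite SLD-derivations for recurrent programs, and only finite LD-derivations for acceptable ones [Apt 1997, Ch. 6]. ∎

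Now let the specification be any theory that has a Herbrand model. Its *requirements* are the sets of ground atoms, with a common predicate symbol, that intersect every Herbrand model of the theory.

**Corollary 4.2 (Theories).** *Let $T$ be a finite pruned LD-tree for an atomic query $A$. Assume that at each nonempty node the kept clauses satisfy the premise of Prop. 3.3(b), for the selected atom and the requirements of the theory. Then $T$ is complete w.r.t. some Herbrand model of the theory.*

*Proof.* Let $W$ consist of the ground instances of $A$ that are not instances of answers of $T$. If $W$ intersected every Herbrand model, it would be a requirement. Then $val(A,W)=1$ and $T$ would meet $W$, contrary to the choice of $W$. So some Herbrand model is disjoint from $W$. ∎

**Example 4.3.** Consider the program

$$\begin{aligned}
&mrg([\,],[\,],[\,]).\\
&mrg([X|K],L,[X|M])\gets mrg(K,L,M).\\
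&mrg(K,[X|L],[X|M])\gets mrg(K,L,M).
\end{aligned}$$

For ground lists $k,l$ take the requirement
$$R_{k,l}=\{\,mrg(k,l,m)\mid m\text{ is an interleaving of }k\text{ and }l\,\}.$$

In the LD-tree for $mrg(k,l,Z)$, every selected atom has the same form as the root. Only $R_{k,l}$ is contained in $ground(mrg(k,l,Z))$, and each applicable clause satisfies (2) for it. For instance, for the second clause and $k=[t|k']$, choose $R_1=R_{k',l}$.

The tree is finite. So any pruning that keeps an applicable clause at each node produces an interleaving. No single interpretation expresses this fact. For $k=[a]$ and $l=[b]$, one such pruning yields only $[a,b]$, and another only $[b,a]$.

### 4.2 Random pruning

**Example 4.4.** Let $P$ consist of two copies of the fact $p$, and let $Q$ consist of $n$ atoms $p$. Keep each copy independently with probability $(1+\varepsilon)/2$, where $0\le\varepsilon\le1$. The weight $v(p)=1$ is covered with margin $\varepsilon$, and $N\le n$. The exact probability $u_n$ of success satisfies

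$$u_0=1,\qquad u_{n+1}=1-\bigl(1-\tfrac{1+\varepsilon}2u_n\bigr)^2 .$$

For $\varepsilon=0$, Th. 3.4(a) gives $u_n\ge1/(n+1)$. Multiplying the success probabilities of the single atoms would give only $(3/4)^n$. The order of our bound is right: $u_{n+1}=u_n(1-u_n/4)$ implies $1/u_{n+1}\ge1/u_n+1/4$, and hence

$$u_n\le4/(n+4).\tag{3}$$

For $\varepsilon>0$, Th. 3.4(b) gives $u_n\ge\varepsilon$. The sequence $u_n$ decreases to the positive fixed point $4\varepsilon/(1+\varepsilon)^2$, so this order is right too.

**Example 4.5.** We verify a variant of the recursive contraction algorithm of Karger and Stein [1996], using all three of weights, distributions and an interpretation.

A connected loopless multigraph is represented by a list of edges with distinct labels. A cut is represented by the list of the labels of its edges, in the same order. The program is

$$\begin{aligned}
&mc(0,G,K)\gets lab(G,K).\\
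&mc(s(I),G,K)\gets m(E,G),\ con(G,E,G'),\ mc(I,G',K).\qquad\text{(two copies)}\\
&m(E,[E|L]).\qquad m(E,[D|L])\gets m(E,L).
\end{aligned}$$

Here $lab$ lists the labels, and $con$ contracts an edge and deletes the loops. These auxiliary procedures are not pruned. We assume that for ground inputs they terminate with the intended result, each call matching at most one clause. They are specified by their least Herbrand model, which they cover. The Prolog selection rule is used.

At a call $m(E,l)$, keep only the first clause with probability $1/|l|$, and otherwise only the second. Let $\mathcal S_m(\varphi)$ be the supremum, over nonempty ground lists $l$, of the average of $\varphi(\{m(e,l)\})$ over the entries $e$ of $l$. The first clause provides at least the term for the first entry. The second provides at least the average of the other terms. So coverage holds at these calls.

For $mc$, put $b_n=\lfloor\log_2\binom n2\rfloor$ and $w_n=2^{b_n}/\binom n2\in(\frac12,1]$. At a call for a graph with $n\ge3$ vertices, keep $2^{b_n-b_{n-1}}\in\{1,2\}$ copies of the recursive clause. Give the weight $w_n$ to $mc(s^{n-2}(0),g,\kappa)$ when $\kappa$ is a minimum cut of the $n$-vertex graph $g$. Give the weight 0 to the other $mc$-atoms.

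For $n=2$ the first clause, which is always kept, covers these atoms. Let $n\ge3$. A minimum cut is no larger than the average degree, so it contains at most a fraction $2/n$ of the edges. It remains a minimum cut when any other edge is contracted. Coverage thus reduces to the identity

$$2^{b_n-b_{n-1}}\,(1-2/n)\,w_{n-1}=w_n .$$

The pruned tree is finite and $N\le b_n$. By Th. 3.4(a), each minimum cut is an answer with probability greater than $1/(2+4\log_2n)$. This is the known order of magnitude, obtained here by checking each procedure separately.

## 5. Limits of the theorem

We show that the constant in Th. 3.4(a) is exact. We then show that neither the finite expectation of $N$ nor condition 2 can be omitted.

**Example 5.1 (The bound is attained).** Let $0<c\le1$, and let $P$ consist of $n+1$ copies of the fact $p$. Keep all of them with probability $c/(n+1)$, and otherwise none. The weight $v(p)=c$ is covered, $N\le n$, and the query $p$ succeeds with probability exactly $c/(n+1)$.

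**Example 5.2 (Almost sure termination is not enough).** Let $P$ consist of two copies of $p\gets p$, each kept independently with probability $1/2$. The weight $v(p)=1$ is covered. The tree for $p$ reaches depth $n$ with the probability $u_n$ of (3), so it is almost surely finite. Conditions 1–3 hold and the value is 1, yet there is no answer.

Here $N$ is at most the height of the tree, so $\Pr[N\ge n]\le4/(n+4)$. Thus the premise $\mathbb E[N]<\infty$ cannot even be weakened to $\mathbb E[N^\gamma]<\infty$ for all $0<\gamma<1$.

The next result concerns finite families of requirements. It shows that those which an interpretation can express are exactly those for which condition 2 costs nothing.

**Proposition 5.3.** *Let $\mathcal R_p$ be a family of nonempty subsets of a finite set $U$ of ground $p$-atoms.*

(a) *If all its minimal members are singletons, then $\mathcal S_p$ is given by an interpretation, and hence is sublinear.*

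(b) *Otherwise, one can specify a new predicate $q$ by an interpretation and find a finite, deterministically pruned tree which has no answers, although conditions 1 and 3 hold for a request of value 1.*

*Proof.* Only the minimal members matter for the supremum defining $\mathcal S_p$. This gives (a).

For (b), let $R$ be a minimal member with at least two elements. Let $I_q=\{q(\vec t\,)\mid p(\vec t\,)\in R\}$, and specify $q$ by $I_q$, that is, by its singleton subsets. The program consists of the facts $U\cup I_q$. For $H\in R$ put
$$\Pi^H=(U\setminus R)\cup\{H\}\cup I_q .$$
A member of $\mathcal R_p$ disjoint from $\Pi^H$ would be a proper subset of $R$, which is impossible. So, by Prop. 3.3(b), each $\Pi^H$ covers the specification at every atom.

Take $Q=p(\vec X),q(\vec X)$ and $W=ground(Q)$. The requirement $R$ shows that the value is 1. At the root select $q(\vec X)$, and keep any $\Pi^H$. Each child is an atom of $R$. There keep $\Pi^H$ for some $H\in R$ different from that atom. All branches fail. ∎

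## 6. Related work

*Proof methods.* Covered atoms go back to Shapiro [1983]. Methods for proving completeness were given by Deransart and Małuszyński [1993] and by Drabent and Miłkowska [2005]. The closest work is [Drabent 2016]. From it we take the view of pruning as a choice of clauses at each node, and the separation of coverage from termination. Its successors treat the cut [Drabent 2017] and negation [Drabent 2025]. They describe the required answers by interpretations and do not consider random pruning. Our theorem does not subsume them.

The existence of some answer is also the subject of non-failure analysis [Debray et al. 1997], which derives it from modes, types and a covering property of clause tests.

*Quantitative reasoning.* Numerical weights on atoms appear in [van Emden 1986]. Stochastic logic programs [Muggleton 1996] choose a single clause at each step, which corresponds to $N=0$. Gelderie et al. [2025] drop clauses at random, and compute hitting times and expected numbers of answers for a test-generating program scheme.

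Q-specifications borrow the idea of expectation transformers [Kozen 1985; McIver and Morgan 2005]. The alternation of quantifiers in (2) is that of sequential composition in game logic [Parikh 1985]. For probabilistic loops and bounded postexpectations, a bounded subinvariant is a lower bound as soon as the loop terminates almost surely; see [Hark et al. 2020]. That rule does not give Th. 3.4, because Df. 3.2 describes a subinvariant of a union bound rather than of the success probability. Example 5.2 shows the difference.

*Random trees.* A loss linear in the depth is familiar from critical branching processes. Lyons [1992] relates independent percolation on trees to flows and capacity. Bounds of this kind underlie randomized rounding on trees [Garg et al. 2000] and recursive contraction [Karger and Stein 1996; Karger and Williamson 2021]. Lemma B.3 belongs to this circle of ideas. What the present paper adds is a condition on the clauses of a program which yields such a bound for non-ground derivations, with correlated and don't-care choices, together with the converses of Appendix A.

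## 7. Remarks

*Declarativeness.* Inequality (1) refers only to ground instances of clauses and to the numbers $\mu(C)$. It does not depend on the order of body atoms. For general q-specifications the order matters, and Prop. 5.3 shows that some restriction on atom selection is then unavoidable.

*Granularity of proofs.* Coverage is checked for one procedure at a time. Only termination and the bound on $N$ concern the program as a whole.

*Future work.* Independence of the draws excludes pruning that reacts to random outcomes in other branches, as the cut would in a randomly pruned tree. Also, our converse for arbitrary selection rules (Th. A.2) restricts the local variables of clauses. We do not know a comparable local condition which is complete without this restriction.

## 8. Conclusions

For finite definite programs, Drabent's completeness theorem is the two-valued case of a quantitative one. A linear coverage inequality, together with almost sure termination and a bound $n$ on the alternatives along a branch, guarantees the specified value up to the exact factor $n+1$. Sublinear specifications allow any selection rule. Under the Prolog selection rule the theorem also applies to specifications that leave the choice of an answer open, including logical theories.

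## Appendix A. Completeness of the proof method

A given specification may be too weak for a proof, so we ask whether a suitable one exists. Fix a program $P$ and a finite nonempty set $\mathcal D$ of pruning distributions. A *$\mathcal D$-pruning* is a random pruning with every $\mu_x$ in $\mathcal D$. When a child $x_C$ does not exist, we put $val(x_C)=0$.

**Theorem A.1 (Prolog selection rule).** *There is a q-specification, covered at every atom by every $\mu\in\mathcal D$, with the following property. For each query $Q$ and request $W$, some $\mathcal D$-pruning of the LD-tree for $Q$ meets $W$ with probability at most $val(Q,W)$.*

*Proof.* The q-specifications, ordered pointwise, are closed under arbitrary suprema. So they form a complete lattice. Define

$$G(\mathcal S)_p(\varphi)=\min\Bigl(1,\ \min_{\mu\in\mathcal D}\sum_{C\text{ a clause for }p}\mu(C)\,\mathcal S^C(\varphi)\Bigr).$$

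This is again a q-specification. By induction on the length of a query $Q'$, the map $\mathcal S_{Q'}$ is monotone in $\mathcal S$. Hence $G$ is monotone, and by the Knaster–Tarski theorem it has a fixed point $\mathcal S$. Every $\mu\in\mathcal D$ covers $\mathcal S$ at every atom.

Let $x$ be a nonempty node of the LD-tree, with a $p$-atom first. By equations (4) of Appendix B with $j=1$, there is a payoff $\varphi$ with $val(x)=\mathcal S_p(\varphi)$ and $val(x_C)=\mathcal S^C(\varphi)$ for all $C$. Choose $\mu_x$ attaining the minimum for this $\varphi$. Then

$$val(x)=\min\Bigl(1,\sum_C\mu_x(C)\,val(x_C)\Bigr).$$

Let $f_h(x)$ be the probability that the draws at $x$ and below keep a path of length at most $h$ from $x$ to an empty node of value 1. For empty $x$ we have $f_h(x)=val(x)$. For nonempty $x$ we have $f_0(x)=0$ and, by the union bound and independence,

$$f_{h+1}(x)\le\min\Bigl(1,\sum_C\mu_x(C)f_h(x_C)\Bigr),$$

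where the sum is over the existing children. By induction, $f_h(x)\le val(x)$. Let $h\to\infty$ at the root. ∎

Call $P$ **determined** if, for each clause $C$ and ground atom $H$, at most one ground instance of $C$ has head $H$ and a body true in $\mathcal M_P$. This holds if no variable is local to a body. It also holds if the local variables are results of functional predicates applied to known arguments. Many clauses may still apply to the same atom.

For a ground query $Q$, let $v(Q)$ be the product of the weights of its atoms.

**Theorem A.2 (Arbitrary selection rules).** *Let $P$ be determined. There are weights $v$, satisfying (1) for all $H\in\mathcal{HB}$ and $\mu\in\mathcal D$, with the following property. For each ground query $Q$ and $\delta>0$, some $\mathcal D$-pruning of some SLD-tree for $Q$ succeeds with probability at most $v(Q)+\delta$.*

*Proof.* Let $v^0=\mathbf 1_{\mathcal M_P}$ and

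$$v^{i+1}(H)=\min\Bigl(1,\ \min_{\mu\in\mathcal D}\sum_C\mu(C)\,v^i_C(H)\Bigr).$$

As $\mathcal M_P$ is a model of $P$, we have $v^1\le v^0$. By monotonicity the sequence decreases to a limit $v$. All $v^i$ vanish outside $\mathcal M_P$. Since $P$ is determined, $v^i_C(H)$ is therefore either 0 for all $i$, or the product of weights over one body independent of $i$. So we may pass to the limit in the recurrence, and $v$ satisfies (1).

If $Q$ is false in $\mathcal M_P$, no tree succeeds. Otherwise let $W=\{Q\}$, and choose $i$ with $v^i(Q)\le v(Q)+\delta$. Call a node $x$ *true* if $W_x$ contains a query true in $\mathcal M_P$. We use three facts.

- Every empty node is true, since $Q$ is ground.
- The parent of a true node is true. By Lemma B.1, a true query of the child stems from a query of the parent, and the latter is true as $\mathcal M_P$ is a model.
- A true node has exactly one true query. This follows from the same observation by induction on depth, as $P$ is determined.

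We build the tree from the root, marking some true nodes. At a marked node $x$, each atom $H_l$ of the true query $H_1,\dots,H_k$ carries a counter $i_l$. Put $\Phi(x)=\prod_l v^{i_l}(H_l)$. The root is marked, with all counters equal to $i$.

If $\Phi(x)=1$, nothing below $x$ is marked. Otherwise take $j$ with $v^{i_j}(H_j)<1$. Then $i_j>0$, because $H_j\in\mathcal M_P$. Select the $j$-th atom at $x$, and choose $\mu_x\in\mathcal D$ with

$$v^{i_j}(H_j)=\sum_C\mu_x(C)\,v_C^{i_j-1}(H_j).$$

Mark the true children of $x$. In them the new atoms get the counter $i_j-1$, and the other atoms keep their counters. Then $\Phi(x)=\sum\mu_x(C)\Phi(x_C)$, with the sum over the marked children. All the remaining choices in the tree are arbitrary.

Each step replaces a counter by finitely many smaller ones, and the tree is finitely branching. So finitely many nodes are marked. We claim that the probability of keeping a path from a marked node $x$ to an empty node is at most $\Phi(x)$. This is trivial if $\Phi(x)=1$. Otherwise such a path passes through a marked child, and the claim follows by induction, the union bound and independence. At the root, $\Phi=v^i(Q)\le v(Q)+\delta$. ∎

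**Corollary A.3.** *In the setting of Th. A.1, let $c=val(Q,W)$ and consider the LD-tree for $Q$. In the setting of Th. A.2, let $c=v(Q)$ and $W=\{Q\}$, and consider all SLD-trees for $Q$. Assume that these trees are finite and that $N\le n$ almost surely for all their $\mathcal D$-prunings. Then the infimum $\pi$ of $\Pr[F]$ over these prunings satisfies*
$$c/(n+1)\le\pi\le c .$$

*Proof.* The lower bound is Th. 3.4(a). The upper bound is Th. A.1 or Th. A.2, respectively. ∎

## Appendix B. Proofs

We prove Th. 3.4. First we derive an inequality for one resolution step, and then we turn it into a bound for the whole tree.

### B.1 One resolution step

Let $x$ be a node of $T_0$ with $Q_x=A_1,\dots,A_k$, in which the $p$-atom $A_j$ is selected. If $x_C$ does not exist, put $W_{x_C}=\emptyset$ and $val(x_C)=0$.

**Lemma B.1.** *$W_{x_C}$ consists of the queries obtained from some $(H_1,\dots,H_k)\in W_x$ by replacing $H_j$ with the body of a ground instance of $C$ whose head is $H_j$.*

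*Proof.* Let $H\gets\vec B$ be a variant of $C$ sharing no variables with $Q_x$ and $Q\theta_x$. If $x_C$ exists, take the variant used to obtain it. The queries described in the lemma are those of the form
$$(A_1,\dots,A_{j-1},\vec B,A_{j+1},\dots,A_k)\sigma,$$
where $\sigma$ grounds $Q\theta_x$, $Q_x$ and the variant, $Q\theta_x\sigma\in W$, and $A_j\sigma=H\sigma$.

If $A_j$ and $H$ do not unify, there is no such $\sigma$. Otherwise let $\eta$ be the mgu used for $x_C$. Each such $\sigma$ factors as $\eta\tau$, and so gives the member $Q_{x_C}\tau$ of $W_{x_C}$. Conversely, let $\tau$ witness a member of $W_{x_C}$. Extend $\tau$ so that it grounds $A_j\eta$ too. Then $\sigma=\eta\tau$ is as required. ∎

**Lemma B.2.** *Assume that $\mu$ covers $\mathcal S$ at $A_j$ with margin $\varepsilon$, and that the predicates of $A_1,\dots,A_{j-1}$ have sublinear specifications. Then*
$$(1+\varepsilon)\,val(x)\le\sum_C\mu(C)\,val(x_C).$$

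*Proof.* Let $L=A_1,\dots,A_{j-1}$ and $L'=A_{j+1},\dots,A_k$. Let $\vec\alpha$ and $\vec\gamma$ be tuples of subsets of $\mathcal{HB}$, of lengths $j-1$ and $k-j$. By Lemma B.1,

$$\psi_{W_{x_C}}(\vec\alpha,\vec\beta,\vec\gamma)=\psi_{W_x}(\vec\alpha,C[\vec\beta],\vec\gamma).$$

Define
$$\varphi_{\vec\alpha}(\alpha')=\mathcal S_{L'}\bigl(\vec\gamma\mapsto\psi_{W_x}(\vec\alpha,\alpha',\vec\gamma)\bigr).$$
This is a payoff. It is confined to $A_j$, since the $j$-th atom of each member of $W_x$ is an instance of $A_j$. Unfolding the nested definition of the value gives

$$val(x)=\mathcal S_L\bigl(\vec\alpha\mapsto\mathcal S_p(\varphi_{\vec\alpha})\bigr),\qquad
val(x_C)=\mathcal S_L\bigl(\vec\alpha\mapsto\mathcal S^C(\varphi_{\vec\alpha})\bigr).\tag{4}$$

If $x_C$ does not exist, both sides of the second equation are 0. Note that (4) uses neither premise of the lemma.

By coverage, for each $\vec\alpha$,
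$$\mathcal S_p(\varphi_{\vec\alpha})\le\sum_C\frac{\mu(C)}{1+\varepsilon}\,\mathcal S^C(\varphi_{\vec\alpha}).$$
As functions of $\vec\alpha$, both $\mathcal S_p(\varphi_{\vec\alpha})$ and each $\mathcal S^C(\varphi_{\vec\alpha})$ are $(j-1)$-ary payoffs. Apply the specifications of the predicates of $A_{j-1},\dots,A_1$, in this order, to the arguments $\alpha_{j-1},\dots,\alpha_1$. By sublinearity, each application preserves the inequality and its coefficients. By (4), the result is the claim. ∎

### B.2 From one step to the whole tree

**Lemma B.3.** *Let $Y_1,\dots,Y_k$, with $k\ge1$, be independent, bounded, nonnegative random variables. Assume that $\mathbb E[Y_i]\ge a_i$, where $0<a_i\le1$. Let $M=\max_iY_i$. Then*

$$\mathbb E\bigl[M+(k-1)\mathbf 1_{M>0}\bigr]\ge a_1+\dots+a_k .$$

*Proof.* Let $Z_i=a_iY_i/\mathbb E[Y_i]$, so that $Z_i\le Y_i$ and $\mathbb E[Z_i]=a_i$. Let $E_i$ be the event that $Z_l>0$ for some $l<i$. The first positive $Z_i$, if there is one, is at most $M$. Therefore

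$$\sum_{i=1}^kZ_i\le M+\sum_{i=2}^kZ_i\mathbf 1_{E_i}.$$

By independence, $\mathbb E[Z_i\mathbf 1_{E_i}]=a_i\Pr[E_i]\le\Pr[M>0]$. Taking expectations gives the claim. ∎

*Proof of Theorem 3.4.* We may assume $val(Q,W)>0$, so that the root is live. For part (a) put $\varepsilon_x=0$ at all nodes. For part (b) put $\varepsilon_x=\varepsilon$ where $\Pr[k(x)\ge2]>0$, and $\varepsilon_x=0$ elsewhere.

Fix $h\in\mathbb N$ and consider the finitely many live nodes of depth at most $h$. Call such a node *terminal* if it is empty or has depth $h$. We define bounded random variables $Y_x$ from the bottom up. If $x$ is terminal, let $Y_x=1$. Otherwise let $M_x$ be the maximum of $Y_{x_C}$ over the live children with $C\in\Pi_x$, or 0 if there are none, and put

$$Y_x=\frac{M_x+(k(x)-1)\,\mathbf 1_{M_x>0}}{1+\varepsilon_x}.$$

Thus $Y_x\ge0$, and $Y_x$ depends only on the draws at $x$ and below.

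We show by induction that $\mathbb E[Y_x]\ge val(x)$. For terminal nodes this holds since values are at most 1. Let $x$ be non-terminal. The variables of its live children depend on disjoint subtrees. So they are mutually independent, and independent of $\Pi_x$. Apply Lemma B.3 conditionally on $\Pi_x$, with the values of the kept live children as the $a_i$. If no live child is kept, both sides of its inequality are 0. Averaging over $\Pi_x$ gives

$$(1+\varepsilon_x)\,\mathbb E[Y_x]\ \ge\sum_{x_C\text{ live}}\mu_x(C)\,val(x_C).$$

A child that is not live has $\mu_x(C)\,val(x_C)=0$, so the sum may be taken over all $C$. By conditions 1 and 2 and Lemma B.2, it is at least $(1+\varepsilon_x)\,val(x)$. This completes the induction. For the variable $Y$ of the root we obtain

$$\mathbb E[Y]\ge val(Q,W).\tag{5}$$

Let $D_h$ be the event that $T^+$ has a node of depth $h$. These events decrease with $h$, and by condition 3 their intersection has probability 0.

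Suppose that $Y>0$. Start at the root and pass repeatedly to a kept live child attaining $M_x$. This leads to a terminal node $z$ of $T^+$. If $z$ is empty then its value is 1, and $F$ holds. Otherwise $D_h$ holds. So $Y$ vanishes outside $F\cup D_h$.

(a) Along the path just described, $Y=1+\sum_x(k(x)-1)$, where $x$ ranges over the proper ancestors of $z$. Hence $Y\le(1+N)\mathbf 1_{F\cup D_h}$, and (5) gives

$$val(Q,W)\le\mathbb E\bigl[(1+N)\mathbf 1_F\bigr]+\mathbb E\bigl[(1+N)\mathbf 1_{D_h}\bigr].$$

As $\mathbb E[N]<\infty$, the last term tends to 0 as $h\to\infty$, by dominated convergence.

(b) Let $K=\max(1,(d-1)/\varepsilon)$. We show by induction that $Y_x\le K$ almost surely. This holds at terminal nodes. If $k(x)\le1$, then $Y_x\le M_x\le K$. If $k(x)\ge2$, then almost surely $\varepsilon_x=\varepsilon$, and so
$$Y_x\le\frac{K+d-1}{1+\varepsilon}\le K .$$
Now (5) gives $val(Q,W)\le K(\Pr[F]+\Pr[D_h])$. Letting $h\to\infty$ completes the proof. ∎

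## References

K. R. Apt. 1997. *From Logic Programming to Prolog*. Prentice Hall.

S. Debray, P. López-García, and M. Hermenegildo. 1997. Non-failure analysis for logic programs. In *Proc. ICLP*. MIT Press.

P. Deransart and J. Małuszyński. 1993. *A Grammatical View of Logic Programming*. MIT Press.

W. Drabent. 2016. Correctness and completeness of logic programs. *ACM Trans. Comput. Log.* 17, 3. arXiv:1412.8739.

W. Drabent. 2017. Proving completeness of logic programs with the cut. *Formal Aspects Comput.* 29, 1. arXiv:1602.08778.

W. Drabent. 2025. On systematic construction of correct logic programs. arXiv:2508.16782.

W. Drabent and M. Miłkowska. 2005. Proving correctness and completeness of normal programs – a declarative approach. *Theory Pract. Log. Program.* 5, 6.

M. H. van Emden. 1986. Quantitative deduction and its fixpoint theory. *J. Log. Program.* 3, 1.

N. Garg, G. Konjevod, and R. Ravi. 2000. A polylogarithmic approximation algorithm for the group Steiner tree problem. *J. Algorithms* 37, 1.

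M. Gelderie, M. Luff, and M. Peltzer. 2025. Impact and performance of randomized test-generation using Prolog. arXiv:2507.13178.

M. Hark, B. L. Kaminski, J. Giesl, and J.-P. Katoen. 2020. Aiming low is harder: induction for lower bounds in probabilistic program verification. *Proc. ACM Program. Lang.* 4, POPL. arXiv:1904.01117.

D. R. Karger and C. Stein. 1996. A new approach to the minimum cut problem. *J. ACM* 43, 4.

D. R. Karger and D. P. Williamson. 2021. Recursive random contraction revisited. In *Proc. SOSA*. arXiv:2010.15770.

D. Kozen. 1985. A probabilistic PDL. *J. Comput. Syst. Sci.* 30, 2.

R. Lyons. 1992. Random walks, capacity and percolation on trees. *Ann. Probab.* 20, 4.

A. McIver and C. Morgan. 2005. *Abstraction, Refinement and Proof for Probabilistic Systems*. Springer.

S. Muggleton. 1996. Stochastic logic programs. In *Advances in Inductive Logic Programming*. IOS Press.

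R. Parikh. 1985. The logic of games and its applications. *Ann. Discrete Math.* 24.

E. Shapiro. 1983. *Algorithmic Program Debugging*. MIT Press.
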